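# Undecidability of Output Feedback Sliding Mode Control and Robust Stabilization under Time-Varying Polytopic Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that output feedback design for continuous-time linear systems with time-varying polytopic uncertainty admits no exact algorithmic test. For a known plant of order 16 whose output matrix depends on a measured parameter, no algorithm distinguishes between two cases. In the first, an observer-based super-twisting controller enforces a second-order sliding mode in finite time despite Lipschitz disturbances. In the second, no controller even makes the sliding variable converge. For a plant of order 39 with an unmeasured parameter, no algorithm distinguishes exponential stabilizability by nonlinear sampled-data feedback from exponential divergence under every controller. Both results hold under any positive bound on the rate of the parameter, but they do not cover constant parameters. For unrestricted variation and a known output matrix, a procedure finds a sampled-data controller that steers the unit ball uniformly to zero whenever one exists. As a by-product, uniform exponential stability of continuous-time linear systems under arbitrary switching is undecidable in dimension 21.

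## 1 Introduction

The super-twisting algorithm (STA) [1], [2] rejects Lipschitz disturbances in finite time with a continuous control signal. A multivariable version was introduced in [3], and uncertain input matrices were treated in [4], among other works.

Geromel, Nunes and Hsu [5] extended the design to plants with internal dynamics and constant polytopic uncertainty in every matrix. Using a max-type Lyapunov function, they obtained sufficient conditions in the form of linear matrix inequalities (LMIs). Less conservative LMIs, for plants without internal dynamics, were recently given in [6]. These designs use the whole state, and [5] names output feedback and reaching time design as the next problems.

There are reasons to hope for exact conditions. For a single known plant, unknown-input observers and output feedback sliding modes are governed by rank conditions and invariant zeros [7], [8]. A compact family of controllable and observable time-invariant plants can be stabilized by a switching controller [9]. For switched systems under state feedback, sufficient conditions for finite-time convergence are available in continuous time [10], and an exact subspace test is available in discrete time [11].

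The negative results known to us leave this hope intact. Several linear design problems are NP-hard [12], and so is stability under switching in continuous time [13]. Simultaneous stabilization of three plants by a linear controller has no finite arithmetic test [14]. None of these results excludes an algorithm. Undecidability has been proved for boundedness of matrix products [15], which is a marginal stability property in discrete time, and for stability of piecewise affine maps [16], which are nonlinear.

In this paper, we show that exact tests cease to exist once the parameters of the model in [5] may drift, however slowly. Three questions are proved undecidable, each in fixed dimension:

1. Can a sliding mode be enforced from the output and the measured parameter (Theorem 2)?
2. Can the plant be stabilized from the output alone, nonlinear controllers being allowed (Theorem 3)?
3. Is the sliding motion asymptotically stable (Theorem 5)?

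In the first two results the state feedback problem is elementary, and the two alternatives are far apart. In particular, the best decay rate achievable by output feedback cannot even be approximated. Feasibility of polynomial inequalities is decidable [17], so none of the three properties is equivalent to a finite system of linear or bilinear matrix inequalities computed from the data.

The proofs start from Hooper's theorem [18] and the planar coding of Turing machines used in [16], [19], [20]. Simulating a map by two alternately frozen registers is an idea of [21]. The new step is to realize this simulation as the zero-output motion of a linear system whose parameter is subject only to linear inequalities.

Section 2 states the problems, and Section 3 contains the basic construction. Sections 4 and 5 treat sliding mode control and robust stabilization, and Section 6 treats the sliding motion. Section 7 discusses the reaching time with an example. Section 8 concludes.

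### 1.1 Notation

The symbols $\|\cdot\|$ and $\|\cdot\|_\infty$ stand for the Euclidean and maximum norms, and $(a,b)$ for the column obtained by stacking $a$ and $b$. A polytope is rational if its vertices are. The vertices of a bounded set defined by finitely many rational linear inequalities are rational and computable. Discontinuous differential equations are understood in the sense of Filippov.

## 2 Problem statement

Consider the regular form of [5], together with a measured output:

$$
\dot\zeta=A\zeta+E\sigma,\qquad \dot\sigma=C\zeta+D\sigma+Bu+f(t),\qquad y=Hx. \tag{1}
$$

Here $x=(\zeta,\sigma)$ is the state, $\sigma$ is the sliding variable and $u$ is the control. We assume the following.

**(A1)** All matrices are affine functions, with rational coefficients, of a parameter $\theta(t)$ in a rational polytope $\Theta$.

**(A2)** $A(\theta)$ is Hurwitz for every $\theta\in\Theta$.

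**(A3)** $B(\theta)$ has full row rank for every $\theta\in\Theta$.

**(A4)** The disturbance is smooth and $\|\dot f(t)\|\le\delta$.

Let $\mathcal P_\infty$ be the set of measurable signals $\theta:[0,\infty)\to\Theta$, and let $\mathcal P_\nu$ be the subset of those with Lipschitz constant $\nu$. The setting of [5] is $\nu=0$ and $y=x$.

From now on, $\nu>0$ and $\delta>0$ are arbitrary fixed rational numbers. Positive statements will be proved for $\mathcal P_\infty$ and negative ones for $\mathcal P_\nu$. Undecidability therefore holds for every class of signals between the two.

In the negative statements, a *controller* is any set of admissible triples of signals $(\theta,y,u)$. A *closed-loop trajectory* is a solution of (1) on $[0,\infty)$ whose triple is admissible. We require only that one exists for every initial state, parameter signal and disturbance. Specifications must hold on all closed-loop trajectories. This definition covers dynamic, discontinuous, adaptive and sampled-data laws, and even laws that know the future of $\theta$.

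The following questions are asked about the data in (A1).

**(P1)** Is there a controller, using $y$ and $\theta$, under which $\sigma$ vanishes after a finite time?

**(P2)** For $f=0$, is there a controller, using $y$ only, under which $x(t)\to0$?

**(P3)** Do all solutions of $\dot\zeta=A(\theta(t))\zeta$ tend to zero?

## 3 Hidden motions

Let $F(\theta)$ and $G(\theta)$ be affine in $\theta\in\Theta$. A *hidden motion* of the pair $(F,G)$ is a nonzero solution on $[0,\infty)$ of

$$
\dot\chi=F(\theta)\chi,\qquad G(\theta)\chi=0\quad\text{almost everywhere}, \tag{2}
$$

for some $\theta\in\mathcal P_\infty$. We first relate hidden motions to observers, and then show that their existence is undecidable.

### 3.1 Finite-time observation

The set $\mathcal P_\infty$ is compact and metrizable in the weak\* topology of $L^\infty$, because $\Theta$ is compact and convex. The solution of $\dot\chi=F(\theta)\chi$ depends continuously on $(\chi(0),\theta)$, uniformly on bounded intervals.

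Indeed, let $\theta_j\to\theta$ and $\chi_j(0)\to\chi(0)$. By the Arzelà–Ascoli theorem, every subsequence of $\chi_j$ has a further subsequence converging locally uniformly to some $\chi$. Along it, $F(\theta_j)\chi_j\to F(\theta)\chi$ weakly in $L^2$ on bounded intervals, since $F$ is affine. Hence $\chi$ is the solution associated with $\theta$. Likewise $G(\theta_j)\chi_j\to G(\theta)\chi$ weakly. The argument is unchanged in the presence of a fixed input.

For the system $\dot\chi=F\chi+g(t)$, with $\theta$, $g$ and $G\chi$ measured, we use the standard Gramian observer (see, e.g., [22])

$$
\begin{aligned}
\dot W&=-\rho W-F^TW-WF+G^TG, & W(0)&=0,\\
\dot\omega&=-\rho\,\omega-F^T\omega+Wg+G^T(G\chi), & \omega(0)&=0.
\end{aligned} \tag{3}
$$

We take $\rho>2\max_\Theta\|F\|$, so that both filters are exponentially stable. The next lemma is a compactness argument of a familiar kind; compare [23].

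**Lemma 1.** *Suppose that $(F,G)$ has no hidden motion. Then there are an integer $T\ge1$ and $\mu>0$ such that*

$$
\int_0^T\|G(\theta)\chi\|^2dt\ge\mu\|\chi(0)\|^2 \tag{4}
$$

*for all $\theta\in\mathcal P_\infty$ and all solutions of $\dot\chi=F(\theta)\chi$. Moreover, the observer (3) gives $\chi(t)=W(t)^{-1}\omega(t)$ for all $t\ge T$.*

**Proof.** If (4) fails for every $T$ and $\mu$, there are solutions with $\|\chi_j(0)\|=1$ and $\int_0^j\|G(\theta_j)\chi_j\|^2dt\le1/j$. Any limit point of $(\chi_j(0),\theta_j)$ gives a hidden motion. This proves (4).

Differentiation shows that $e=\omega-W\chi$ satisfies $\dot e=-(\rho I+F^T)e$ with $e(0)=0$. Thus $\omega=W\chi$. If $\Phi$ is the transition matrix of $F$, then

$$
W(t)=\int_0^te^{-\rho(t-\tau)}\Phi(\tau,t)^TG^TG\,\Phi(\tau,t)\,d\tau .
$$

Applying (4) on $[t-T,t]$ gives $W(t)\ge\mu e^{-2\rho T}I$ for $t\ge T$. □

Conversely, a hidden motion produces the same measurements as the zero solution. The absence of hidden motions is therefore the exact condition for finite-time observation when the parameter is measured.

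### 3.2 Turing machines and chains

A *polyhedral relation* is a union $\Gamma=\Gamma_1\cup\dots\cup\Gamma_K$, with $K\ge1$, of sets

$$
\Gamma_i=\{(w,w')\in[0,1]^2\times[0,1]^2:\ \ell(w,w')\le0\ \text{ for all }\ell\in\mathcal L_i\},
$$

where each $\mathcal L_i$ is a finite set of rational affine functions. We scale these functions so that $\ell\le1/2$ on $[0,1]^4$. A *chain* is a sequence $w_0,w_1,\dots$ whose *links* $(w_j,w_{j+1})$ all lie in $\Gamma$. The relation is *immortal* if it has an infinite chain, and *mortal* otherwise.

Hooper's theorem [18] states that no algorithm decides whether a given Turing machine has a configuration from which it never halts. Here a configuration may have any state and any content of the two-sided infinite tape. The following consequence is known [16], [20]. We include the proof to fix the form needed here.

**Lemma 2.** *No algorithm decides whether a polyhedral relation is mortal.*

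**Proof.** Number the states of the machine $1,\dots,Q$, and identify its $N$ tape symbols with the digits $0,2,\dots,2N-2$. The maps $\psi_{\mathsf a}(t)=(\mathsf a+t)/(2N)$ send $[0,1]$ onto pairwise disjoint closed intervals $J_{\mathsf a}$.

Code a configuration by $(\mathsf s,\mathsf l,\mathsf r)$. Here $\mathsf s$ is the state, and $\mathsf l,\mathsf r\in[0,1]$ are the two half-tapes read outward in base $2N$. The scanned symbol is the first digit of $\mathsf r$.

Suppose that, in state $\mathsf s$ and reading $\mathsf b$, the machine writes $\mathsf c$ and enters $\mathsf s'$. On each cell $\{\mathsf s\}\times J_{\mathsf a}\times J_{\mathsf b}$, this step is the rational affine map with value

$$
(\mathsf s',\psi_{\mathsf c}(\mathsf l),\psi_{\mathsf b}^{-1}(\mathsf r))\qquad\text{or}\qquad(\mathsf s',\psi_{\mathsf a}^{-1}(\mathsf l),\psi_{\mathsf a}\psi_{\mathsf c}\psi_{\mathsf b}^{-1}(\mathsf r)),
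$$

for a right or a left move, respectively. Embed the triples in $[0,1]^2$ by $w=((2\mathsf s+\mathsf l)/(2Q+1),\mathsf r)$, and let the $\Gamma_i$ be the graphs of these maps. A configuration that never halts gives an infinite chain.

For the converse, assign an infinite word to every $t\in[0,1]$. If $t\in J_{\mathsf a}$, the word is $\mathsf a$ followed by the word of $\psi_{\mathsf a}^{-1}(t)$. If $t$ lies in no $J_{\mathsf a}$, it is $000\cdots$. Under this decoding every link is a step of the machine, so an infinite chain gives a configuration that never halts. □

### 3.3 A polytope that simulates a relation

We use one fixed pair $(F,G)$. Its state is $\chi=(\chi_0,z)\in\mathbb R\times\mathbb R^7$, and its parameter is

$$
\theta=(\xi,v,\kappa,\gamma,s)\in\mathbb R^7\times\mathbb R^7\times\mathbb R\times\mathbb R^2\times\mathbb R^2=\mathbb R^{19}.
$$

Write $\xi=(c,p,q,k)$, with $c,p,q\in\mathbb R^2$ and $k\in\mathbb R$, and partition $v=(v_c,v_p,v_q,v_k)$ in the same way. The vector $c$ will be a clock, $p$ and $q$ will be registers, and $k$ will select a piece of $\Gamma$. Define

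$$
F(\theta)=\begin{bmatrix}0&0\\ v&0\end{bmatrix},\qquad
G(\theta)\chi=\begin{bmatrix}z-\xi\chi_0\\ c_1z_1+c_2z_2-\chi_0\\ kz_7-\kappa\chi_0\\ \gamma_1z_1+s_1\chi_0\\ \gamma_2z_1-s_2\chi_0\end{bmatrix}\in\mathbb R^{11}. \tag{5}
$$

When $\chi_0=1$, the condition $G(\theta)\chi=0$ is equivalent to

$$
z=\xi,\qquad\|c\|=1,\qquad\kappa=k^2,\qquad\gamma_1c_1=-s_1,\qquad\gamma_2c_1=s_2. \tag{6}
$$

Thus a zero output forces the parameter to copy the state and to satisfy nonconvex constraints.

Fix once and for all a smooth function $\varphi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,\pi/3]$ and $1$ on $[2\pi/3,\infty)$. Let the integer $b\ge1$ bound the moduli of its first three derivatives. Given $\Gamma$, put

$$
\varepsilon=\frac{\min\{1,\nu,\delta\}}{10\,bK^2}, \tag{7}
$$

and let $\Theta_\Gamma$ be the set of all $\theta$ satisfying

$$
c\in[-1,1]^2,\quad p,q,\gamma,s\in[0,1]^2,\quad k\in[1,K],\quad\kappa\in[0,K^2],\quad|v_k|\le1, \tag{8}
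$$

$$
v_c=\varepsilon(-c_2,c_1),\qquad\|v_p\|_\infty\le\gamma_1,\qquad\|v_q\|_\infty\le\gamma_2, \tag{9}
$$

$$
\kappa-(2i+1)k+i(i+1)+1\pm c_2\ge0,\qquad1\le i<K, \tag{10}
$$

$$
\begin{aligned}\ell(p,q)&\le\kappa-2ik+i^2+1-c_2,\\ \ell(q,p)&\le\kappa-2ik+i^2+1+c_2,\end{aligned}\qquad1\le i\le K,\quad\ell\in\mathcal L_i. \tag{11}
$$

Both signs are imposed in (10). All constraints are linear, so $\Theta_\Gamma$ is a rational polytope computable from $\Gamma$. It contains the point with $k=\kappa=1$ and all other entries zero. When $\kappa=k^2$, the terms involving $k$ and $i$ become $(k-i)(k-i-1)$ in (10) and $(k-i)^2$ in (11).

**Theorem 1.** *For the pair (5) on $\Theta_\Gamma$, the following statements hold.*

*(a) If $\Gamma$ is mortal, there is no hidden motion.*

*(b) If $\Gamma$ is immortal, there is a hidden motion $\chi=(1,\xi(t))$ with $\theta\in\mathcal P_\nu$, with $\xi$ smooth, and with $\|\ddot\xi\|+\|\xi^{(3)}\|\le\delta$.*

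*(c) There is never a hidden motion with constant $\theta$.*

**Proof.** Consider any hidden motion. Its component $\chi_0$ is constant. It is nonzero, since otherwise $z=\xi\chi_0=0$ as well. Normalize $\chi_0=1$. Then (6) holds almost everywhere, and we identify $\xi$ with the Lipschitz function $z$, so that $\dot\xi=v$. By (6) and (9), $c$ rotates on the unit circle with angular speed $\varepsilon$. This proves (c).

Choose $t_0$ with $c(t_0)=(0,1)$, and put $t_j=t_0+j\pi/\varepsilon$. Then $c_2(t_j)=(-1)^j$ and $c_1(t)=-\sin\varepsilon(t-t_0)$.

For even $j$ we have $c_1<0$ on $(t_j,t_{j+1})$. Since $\gamma_2c_1=s_2\ge0$ and $\gamma_2\ge0$, this forces $\gamma_2=0$, so $q$ is constant there by (9). For odd $j$, the identity $\gamma_1c_1=-s_1$ shows in the same way that $p$ is constant on $(t_j,t_{j+1})$.

After the substitution $\kappa=k^2$, the inequalities (10), (11) and the bounds on $\xi$ involve only continuous functions. They therefore hold at every instant. At $t_j$, (10) gives $(k-i)(k-i-1)\ge0$ for $1\le i<K$, so $k(t_j)$ is an integer. Taking $i=k(t_j)$ in (11) gives

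$$
(p(t_j),q(t_j))\in\Gamma\ \text{ for even } j,\qquad (q(t_j),p(t_j))\in\Gamma\ \text{ for odd } j.
$$

Hence $p(t_0),q(t_1),p(t_2),q(t_3),\dots$ is an infinite chain. This proves (a).

For (b), take an infinite chain with $(w_j,w_{j+1})\in\Gamma_{i_j}$. Let

$$
X_j=(w_j,w_{j+1},i_j)\ \text{ for even } j,\qquad X_j=(w_{j+1},w_j,i_j)\ \text{ for odd } j.
$$

For $j\pi\le\varepsilon t\le(j+1)\pi$, define

$$
c=(-\sin\varepsilon t,\cos\varepsilon t),\qquad(p,q,k)=X_j+\varphi(\varepsilon t-j\pi)(X_{j+1}-X_j). \tag{12}
$$

Complete $\theta$ by

$$
v=\dot\xi,\quad\kappa=k^2,\quad\gamma_1=\max\{-c_1,0\},\quad\gamma_2=\max\{c_1,0\},\quad s=(\gamma_1^2,\gamma_2^2).
$$

Then $\xi$ is smooth and $\chi=(1,\xi)$ satisfies (2).

For $l=1,2,3$, the $l$-th derivative of each entry of $\xi$ is bounded by $bK\varepsilon^l$. Each of the 19 entries of $\theta$ thus has Lipschitz constant at most $2bK^2\varepsilon$. By (7), we obtain $\|\dot\theta\|\le\nu$, $\|\ddot\xi\|+\|\xi^{(3)}\|\le\delta$ and $\|v\|_\infty\le1/10$.

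It remains to check that $\theta(t)\in\Theta_\Gamma$. The bounds (8) are clear. The register $p$ moves only when $c_1\le-\sqrt3/2$, and $q$ only when $c_1\ge\sqrt3/2$, so (9) holds.

If $|c_2|\le1/2$, then (10) holds because $(k-i)(k-i-1)\ge-1/4$. Otherwise $k$ is an integer, and (10) holds again.

If $c_2\le1/2$, the first inequality in (11) follows from $\ell\le1/2$. If $c_2>1/2$, then $(p,q,k)=X_j$ with $j$ even. In that case the right side is at least $1$ for $i\ne i_j$, while for $i=i_j$ the left side is nonpositive and the right side nonnegative. The second inequality is symmetric, with $j$ odd. □

## 4 Output feedback super-twisting control

Consider the plant

$$
\dot\zeta=-\zeta+\sigma,\qquad\dot\sigma=u+f,\qquad y_1=\sigma-\zeta-F(\theta)\zeta,\qquad y_2=G(\theta)\zeta, \tag{13}
$$

with $\zeta,\sigma\in\mathbb R^8$ and $\theta\in\Theta_\Gamma$. It satisfies (A1)–(A3). Its dynamics are known and time-invariant, and only the output matrix varies.

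If $\sigma$ were measured, one could apply the STA to each component:

$$
u_i=-\lambda_1|\sigma_i|^{1/2}\operatorname{sgn}\sigma_i+\eta_i,\qquad\dot\eta_i=-\lambda_2\operatorname{sgn}\sigma_i. \tag{14}
$$

By [2], there are gains, depending only on $\delta$, such that $(\sigma,\eta+f)$ reaches zero in finite time from any initial value and stays there.

**Theorem 2.** *For the plant (13) under (A4), the following statements hold.*

*(a) If $\Gamma$ is mortal, an observer-based STA that uses $y$ and $\theta$ gives $\sigma=\dot\sigma=0$ after a finite time, for every initial state, disturbance and $\theta\in\mathcal P_\infty$. The control is continuous and $\zeta$ tends to zero exponentially.*

*(b) If $\Gamma$ is immortal, every controller admits a closed-loop trajectory with $\theta\in\mathcal P_\nu$ and $\limsup_{t\to\infty}\|\sigma(t)\|\ge1$.*

*Consequently, (P1) is undecidable for plants of order 16.*

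**Proof.** (a) By (13), $\dot\zeta=F\zeta+y_1$ and $y_2=G\zeta$. By Theorem 1(a) and Lemma 1, the observer (3) with $g=y_1$ gives

$$
\sigma=y_1+(I+F)W^{-1}\omega\qquad\text{for } t\ge T.
$$

Apply $u=0$ up to time $T$, and then (14) with this expression for $\sigma$. Choose $\eta(T)$ so that $u(T)=0$. The conclusions follow from the quoted property of (14).

(b) Take $\theta$ and $\xi$ from Theorem 1(b), and put

$$
\bar\zeta=(1,\xi),\qquad\bar\sigma=\bar\zeta+\dot{\bar\zeta},\qquad\bar f=\dot{\bar\sigma}.
$$

These signals solve (13) with $u=0$ and $y=0$. The disturbance $\bar f$ satisfies (A4), and the first entry of $\bar\sigma$ equals $1$.

Let $(\zeta,\sigma)$ be a closed-loop trajectory for this $\theta$, with $f=0$ and zero initial state. By linearity, $(\zeta\pm\bar\zeta,\sigma\pm\bar\sigma)$ solve (13) with disturbances $\pm\bar f$ and the same triple $(\theta,y,u)$. Both are therefore closed-loop trajectories. Their sliding variables are at distance at least $2$ at all times, which proves (b).

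The last assertion follows from Lemma 2. □

The conclusion is unchanged if the specification is relaxed to $\sigma\to0$, or if the controllers are restricted to any class that contains those in (a). By Theorem 1(c), the design in (a) works for every $\Gamma$ when $\theta$ is constant. The obstruction thus comes entirely from the drift.

## 5 Robust stabilization with an unmeasured parameter

We now remove the disturbance and the measurement of $\theta$, and we make the input and output matrices known. Consider

$$
\begin{aligned}
\dot\chi_0&=\chi_0+u_1, & \dot z&=-z+(2\xi+v)\chi_0, & \dot a&=-a+G(\theta)\chi,\\
\dot\sigma_2&=-\sigma_2+u_2, & \dot d&=-d+\theta\sigma_2, & y&=(a,d,\sigma_2),
\end{aligned} \tag{15}
$$

where $\chi=(\chi_0,z)$ and $\theta\in\Theta_\Gamma$. This is (1) with $\sigma=(\chi_0,\sigma_2)$, $\zeta=(z,a,d)\in\mathbb R^{37}$ and $B=I_2$.

The matrix $A(\theta)$ is block triangular with diagonal blocks $-I$. Hence (A2) holds, and the state feedback $u=(-2\chi_0,0)$ is exponentially stabilizing for all $\theta\in\mathcal P_\infty$. The second input allows the controller to probe the parameter.

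**Theorem 3.** *For the plant (15), the following statements hold.*

*(a) If $\Gamma$ is mortal, there are a periodic sampled-data controller and a constant $M$ such that $\|x(t)\|\le Me^{-t/2}\|x(0)\|$ for all $\theta\in\mathcal P_\infty$. Each control value is a globally Lipschitz, positively homogeneous function of finitely many samples of $y$.*

*(b) If $\Gamma$ is immortal, every controller admits closed-loop trajectories with $\theta\in\mathcal P_\nu$, with arbitrarily small initial state, and with $\limsup_{t\to\infty}e^{-t}\|x(t)\|>0$.*

*Consequently, (P2) is undecidable for plants of order 39 with two inputs and known input and output matrices.*

**Proof.** (b) Take $\theta$ and $\xi$ from Theorem 1(b). Setting $\chi=e^t(1,\xi)$ and $(a,d,\sigma_2)=0$ gives a solution $\bar x$ of (15) with $u=0$ and $y=0$. If $x$ is a closed-loop trajectory starting at zero, then $x\pm\lambda\bar x$ are closed-loop trajectories for every $\lambda>0$. At least one of the two has the stated growth.

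(a) Let $T$ be given by Lemma 1. We use the following property.

(O) *Two solutions of (15) with the same $\theta$, $u$ and $y$ on an interval of length $T$ coincide there.*

Indeed, their difference has $(a,d,\sigma_2)=0$, and hence $G\chi=0$ almost everywhere. Then $z=\xi\chi_0$, so $\dot\chi=(I+F)\chi$. Applying (4) to $e^{-t}\chi$ gives $\chi=0$.

One period $[0,P)$ of the controller has three phases.

*Estimating the size.* On $[0,T)$, apply $u=0$. The pairs $(x(0),\theta)$ with $\|x(0)\|=1$ form a compact set. By (O) and the continuity of $y$, this set is covered by the open sets $\{y(t)\ne0\}$, where $t\in[0,T]$ is dyadic. A finite subcover gives instants $t_l$ such that $\alpha=\sum_l\|y(t_l)\|$ satisfies

$$
M_1\|x(0)\|\le\alpha\le M_2\|x(0)\| \tag{16}
$$

for all $x(0)$ and $\theta$, with constants $M_1,M_2>0$.

*Probing.* On $[T,2T)$, apply $u=(0,\alpha)$. By (16), the set $\mathcal Z$ of pairs $(x(0),\theta)$ with $\alpha=1$ is compact. Let $\mathcal Y$ be its image under the continuous map that gives $y|_{[0,2T]}$, with the uniform norm.

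For pairs in $\mathcal Z$, the signal $\sigma_2(t)=1+(\sigma_2(T)-1)e^{-(t-T)}$ has at most one zero in $[T,2T]$. Thus $y$ determines $\theta=(\dot d+d)/\sigma_2$ almost everywhere on that interval. By (O), it also determines $\chi_0(2T)$. A continuous surjection between compact metric spaces is a quotient map, so $\chi_0(2T)$ is a continuous function on $\mathcal Y$.

Let $0<\vartheta\le1$. Samples at dyadic instants separate the points of $\mathcal Y$. By the Stone–Weierstrass theorem, there are a finite vector $Y$ of such samples and a polynomial $\Psi$ with $|\chi_0(2T)-\Psi(Y)|\le\vartheta$ on $\mathcal Z$. Multiply $\Psi$ by a smooth compactly supported function equal to one on the range of $Y$, and set

$$
\hat\chi_0=\alpha\Psi(Y/\alpha),\qquad\text{with }\hat\chi_0=0\text{ if }\alpha=0.
$$

This function of $(\alpha,Y)$ is continuous and has bounded derivatives for $\alpha>0$, so it is globally Lipschitz. By homogeneity, $|\chi_0(2T)-\hat\chi_0|\le\vartheta\alpha$ for every initial state.

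*Correcting.* On $[2T,2T+1)$, apply $u=(-e\hat\chi_0/(e-1),0)$. Then apply $u=0$ until time $P$. This gives $|\chi_0(2T+1)|\le e\vartheta\alpha$. Also, $\|x(2T+1)\|$ is bounded by a multiple of $\|x(0)\|$ that does not depend on $\vartheta$.

When $\chi_0=0$ and $u=0$, the triangular structure of (15) makes solutions decay uniformly with rate at least $3/4$. Splitting $x(2T+1)$ into its $\chi_0$ component and the rest, we obtain

$$
\|x(P)\|\le\big(M_3e^{-3P/4}+M_4(P)\vartheta\big)\|x(0)\|.
$$

Here $M_3$ is independent of $P$, and both $M_3$ and $M_4(P)$ are independent of $\vartheta$ and $\theta$. Choose first the integer $P$, and then $\vartheta$, so that the factor in parentheses is at most $e^{-P/2}$. Repeating the three phases in every period proves (a). All sampling and switching instants lie on one dyadic grid.

The last assertion follows from Lemma 2. □

The controller in (a) differentiates no signal. Because it is Lipschitz, bounded measurement noise adds only a proportional term to the estimate.

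The gap can be made as wide as desired. Build $\Theta_\Gamma$ with $\nu/\lambda$ in place of $\nu$, and multiply the right-hand sides of the differential equations in (15) by a positive integer $\lambda$. No algorithm then separates plants that can be given decay rate $\lambda/2$ from plants that diverge with rate $\lambda$ under every controller.

### 5.1 A complete design procedure

Although failure cannot be detected in general, success can. Consider any plant (1) satisfying (A1), with $f=0$ and constant $H$. Call it *stabilizable by sampling* if there are a rational $h>0$ and arbitrary maps $\mathcal K_j$ such that the control

$$
u(t)=\mathcal K_j(y(0),y(h),\dots,y(jh)),\qquad jh\le t<(j+1)h,
$$

gives $x(t)\to0$ uniformly over $\|x(0)\|\le1$ and $\theta\in\mathcal P_\infty$.

**Theorem 4.** *For plants satisfying (A1), with $f=0$ and constant $H$, there is an algorithm that halts exactly when the plant is stabilizable by sampling, and then returns such a controller. No algorithm decides this property.*

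**Proof.** The second assertion follows from Theorem 3 and Lemma 2.

For the first, fix $h$. Let $\mathcal R(X,u)$ be the set reachable at time $h$ from a compact set $X$ under the constant input $u$. It is compact by Section 3.1, and continuous in $(X,u)$ for the Hausdorff distance by Gronwall's inequality.

Define *tables* recursively. The table of depth $0$ is empty, and it is *valid* on $X$ if $\|x\|<1/2$ on $X$. A table of depth $j+1$ is a finite list of triples, each consisting of an open rational box $O_l$, a rational input $u_l$ and a table of depth $j$. It is valid on $X$ if the boxes cover $HX$ and each subtable is valid on $\mathcal R(X\cap H^{-1}\overline O_l,u_l)$. By induction, a table valid on $X$ is valid on every compact subset of some neighborhood of $X$.

We claim that if some maps $\mathcal K_0,\dots,\mathcal K_{j-1}$ steer $X$ into $\{\|x\|\le1/4\}$, then some table of depth $j$ is valid on $X$. This is clear for $j=0$. For $j\ge1$ and $y\in HX$, the induction hypothesis gives a table valid on $\mathcal R(X\cap H^{-1}y,\mathcal K_0(y))$. It remains valid when $y$ is replaced by the closure of a small rational box around it, and $\mathcal K_0(y)$ by a nearby rational input. Finitely many of these boxes cover $HX$, which proves the claim.

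Hence a plant that is stabilizable by sampling has a table valid on the unit ball. Conversely, such a table defines a controller. At each sample, select the first box containing $y$, apply its input and pass to its subtable. At the end of the table, restart with all boxes and inputs halved. This steers the unit ball uniformly to zero.

Finally, reachable sets can be enclosed in finite unions of rational boxes, with any prescribed accuracy, by the set-valued Euler scheme [24]. Validity persists on neighborhoods, so sufficiently accurate enclosures certify any valid table, and they never certify an invalid one. The algorithm enumerates all periods, tables and accuracies. □

## 6 Stability of the sliding motion

For a constant parameter, (A2) guarantees that the motion on $\sigma=0$ is stable. We now show that no computable condition plays the same role exactly for a varying parameter. We use the block matrix of [13] with an added skew-symmetric block. The connection between stability and observability for such matrices is studied in [23].

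Put $R=K+3$, and build $\Theta_\Gamma$ with $\nu/(2R)$ in place of $\nu$. Add a parameter $\beta\in[1,R]$ and a state $z_8$, and write $\tilde\chi=(\chi_0,z,z_8)\in\mathbb R^9$. Define

$$
S=\begin{bmatrix}0&0&0\\0&0&v\\0&-v^T&0\end{bmatrix},\qquad
\tilde G\tilde\chi=\begin{bmatrix}G(\theta)\chi\\ z_8-\beta\chi_0\end{bmatrix},\qquad
A=\begin{bmatrix}S&-\tilde G^T\\ \tilde G&-I_{12}\end{bmatrix}. \tag{17}
$$

The matrix $A\in\mathbb R^{21\times21}$ is affine in $(\theta,\beta)$. Along $\dot\zeta=A\zeta$, with $\zeta=(\tilde\chi,a)$, we have

$$
\tfrac{d}{dt}\|\zeta\|^2=-2\|a\|^2. \tag{18}
$$

**Theorem 5.** *Every matrix $A$ in (17) is Hurwitz. If $\Gamma$ is mortal, $\dot\zeta=A\zeta$ is exponentially stable, uniformly over all measurable parameter signals. If $\Gamma$ is immortal, some parameter signal with Lipschitz constant $\nu$ admits a nonzero solution of constant norm.*

*Consequently, (P3) is undecidable. So is uniform exponential stability of $\dot\zeta=A_{i(t)}\zeta$ under arbitrary switching among finitely many given rational $21\times21$ matrices.*

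**Proof.** A hidden motion of $(A,[0\ \ I_{12}])$ has $a=0$. It therefore satisfies $\dot{\tilde\chi}=S\tilde\chi$ and $\tilde G\tilde\chi=0$ almost everywhere. As before, $\chi_0$ is a nonzero constant, which we normalize to $1$. Then $z_8=\beta$ and $\dot z=\beta v$. The bi-Lipschitz change of time $\tau=\int_0^t\beta$ turns $\chi$ into a hidden motion of $(F,G)$.

By Theorem 1(c), every frozen pair $(A,[0\ \ I_{12}])$ is thus observable. Together with (18), this shows that $A$ is Hurwitz.

If $\Gamma$ is mortal, the pair has no hidden motion, by Theorem 1(a). Lemma 1 and (18) then give $\|\zeta(t+T)\|^2\le(1-2\mu)\|\zeta(t)\|^2$, which is uniform exponential stability.

If $\Gamma$ is immortal, take $\theta(\tau)$ and $\xi(\tau)$ from Theorem 1(b). Since $\|\xi\|^2\le K^2+5$, the function $\beta=(R^2-\|\xi\|^2)^{1/2}$ takes values in $[1,R]$. Define $\tau(t)$ by $\dot\tau=\beta(\tau)$ and $\tau(0)=0$. Then $z=\xi(\tau)$ and $z_8=\beta(\tau)$ satisfy

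$$
\dot z=vz_8,\qquad\dot z_8=-v^Tz.
$$

Hence $\zeta=(1,z,z_8,0)$ is a solution of constant norm. Both $\theta(\tau(t))$ and $\beta(\tau(t))$ have Lipschitz constant at most $R\cdot\nu/(2R)=\nu/2$.

Lemma 2 now shows that (P3) is undecidable. Piecewise constant signals with values at the vertices are weak\* dense among all parameter signals. By the continuity established in Section 3.1, a uniform exponential bound for switching among the vertices is equivalent to one for the whole polytope. This proves the last assertion. □

Here the negative instances are marginally stable. Theorem 5 therefore does not imply the gaps in Theorems 2 and 3, where the sliding motion is stable and the obstruction lies in the measurement.

## 7 Reaching time and an example

Return to the plant (13). Call a controller *causal* if every plant solution that shares its triple $(\theta,y,u)$ with a closed-loop trajectory on $[0,t]$ can be continued from time $t$ as a closed-loop trajectory. Its *worst-case reaching time* is the infimum of the times after which $\sigma=0$ on all closed-loop trajectories with $\theta\in\mathcal P_\nu$, $\|x(0)\|\le1$ and $\|f(0)\|\le1$.

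**Corollary 1.** *If $\Gamma$ has a chain with $L\ge1$ links, every causal controller for (13) has worst-case reaching time at least $(L-1)\pi/\varepsilon$. No total computable function of the data bounds the best worst-case reaching time on all solvable instances.*

**Proof.** Formula (12) gives a motion with zero output up to the time $t_L=(L-1)\pi/\varepsilon$. After $t_L$, hold $\theta$ constant. To define $\bar f$ after $t_L$, continue (12) with $(p,q,k)$ constant. The argument of Theorem 2(b), with $(\bar\zeta,\bar\sigma,\bar f)$ multiplied by a small positive number, gives two closed-loop trajectories whose sliding variables differ throughout $[0,t_L]$. This proves the lower bound.

A computable upper bound would thus give a computable bound on the number of links in the chains of a mortal relation. The existence of a chain of given length is decided by finitely many linear programs. Mortality would then be decidable, contrary to Lemma 2. □

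As an example, take $K=1$ and

$$
\mathcal L_1=\Big\{\pm\tfrac14\big(w_1'-w_1-\tfrac1L\big),\ \pm\tfrac14\big(w_2'-w_2\big)\Big\},
$$

where the subscripts now denote coordinates. Each link moves a point to the right by $1/L$, so the longest chain has $L$ links. The number of inequalities defining $\Theta_\Gamma$ and the value of $\varepsilon$ do not depend on $L$.

For every $L$, the controller of Theorem 2(a) enforces a second-order sliding mode. Yet no causal controller can guarantee it before $(L-1)\pi/\varepsilon$, a time exponential in the number of digits of $L$. If $1/L$ is replaced by $0$, no controller enforces it at all. Every frozen plant is observable in all these cases.

## 8 Conclusion

For linear systems with time-varying polytopic uncertainty, the existence of an output feedback sliding mode, robust output feedback stabilizability and stability of the sliding motion are undecidable. This holds in fixed dimension and under any positive bound on the rate of the parameter. Any terminating test that extends the design of [5] to this whole class must therefore be conservative. For sampled-data stabilization with a known output matrix and unrestricted variation, Theorem 4 removes the conservatism at the price of not terminating on unsolvable instances.

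The results have definite limits. They do not cover constant parameters, and the number of vertices grows with the Turing machine. The controllers in Theorems 2 and 3 are nonlinear, so no gap is claimed for linear time-invariant controllers. The argument of Section 6 does not settle the corresponding stability question in discrete time. Whether a single scalar parameter already leads to undecidability is a natural next question.
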